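# A SHORT PROOF OF A PROBABILITY BOUND ON THE INDEX OF PROXIMITY FOR CORRELATED DESIGN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koukouvinos, Jbilou, Mitrouli and Turek gave a lower bound on the probability that the index of proximity is at most $1+a+\mathcal O(\delta)$ in a regression model with intercept. The model has standard normal errors, an independent coefficient vector uniformly distributed on a sphere, and at least two centred covariates with sample correlations $1-\mathcal O(\delta)$. We give a short, self-contained proof of their bound, with a misprinted absolute value restored. It uses one least squares estimate and one inequality for rotation invariant vectors in the plane, and it involves no approximation. It also shows that the term $\mathcal O(\delta)$ can be omitted for small $\delta$, and that their lower bound on the sum of the variances is not needed.

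**Key words.** Index of proximity, Generalized cross-validation, Correlated covariates, Rotation invariance.

**AMS subject classifications.** 15A18, 60E15, 62J07.

## 1. Introduction.

Consider the linear regression model

$$\boldsymbol y=X\boldsymbol\beta+\boldsymbol\epsilon,\qquad X\in\mathbb R^{n\times(d+1)}. \tag{1.1}$$

When the columns of $X$ are strongly correlated, $\boldsymbol\beta$ is commonly estimated by penalized least squares, with a tuning parameter $\lambda\ge0$ selected by generalized cross-validation (GCV) [2]. The numerator of the GCV function can be written as $\boldsymbol y^TB^{-2}\boldsymbol y$, where $B=XX^T+\lambda I_n$. Quadratic forms of this kind have cheap estimates when $\boldsymbol y$ is nearly an eigenvector of $B$ [1, 7], that is, when the index of proximity $\rho$ is close to one.

Probabilistic bounds on $\rho$ were obtained in [5, 6] for covariates with a common variance and correlation. The model with intercept and unequal variances is the subject of the main result of Koukouvinos, Jbilou, Mitrouli and Turek [4, Theorem 4.1]. The argument in [4] is the only one we know for that result. It expands an upper bound on $\rho$ over pairs of eigenvalues, substitutes their asymptotic values, and estimates the resulting fractions separately. It then makes three approximations: a cross term is neglected, a chi-squared variable is replaced by its mean, and the noise is removed from a denominator [4, (4.20)–(4.23)]. Finally, it multiplies two probabilities on the basis of an informal correlation argument.

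In the present note, a least squares estimate replaces the expansion. We then split one noise coordinate so that the leading part of the response, noise included, becomes rotation invariant. A single inequality in the plane now gives both factors of the bound, so neither the approximations nor the correlation argument is needed. As in the proof in [4], the covariates are centred, and their variances and correlations are the sample ones. Remarks 3.2 and 3.3 explain why the statement requires this convention and the correction of one misprint.

Several ingredients come from earlier work. The passage to singular vectors is the method of [4, 5, 6]. The limiting eigenvalues, and the use of a uniform angle to obtain an arccotangent, are from [4]. The bound for a coordinate of a random unit vector is the density form of a lemma that [4] quotes from [6], and we include its proof. The least squares identity is familiar from Gustafson's operator trigonometry [3]; see also [8, proof of Theorem 3.3].

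Section 2 proves a bound for an arbitrary nonzero design matrix. Section 3 deduces the theorem of [4] from it, and Section 4 contains the conclusions.

Throughout, $n,d\ge2$, $\lambda\ge0$ and $R>0$. The vector $\boldsymbol\beta$ is uniformly distributed on the sphere of radius $R$ about the origin of $\mathbb R^{d+1}$, and $\boldsymbol\epsilon\sim\mathcal N(\boldsymbol0,I_n)$ is independent of $\boldsymbol\beta$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $x\ge0$, the value $\operatorname{arccot}x$ lies in $(0,\pi/2]$.

## 2. The index of proximity.

Fix $X\ne0$, with singular value decomposition $X=USV^T$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its squared singular values, followed by zeros, and put

$$t=\lambda_2/\lambda_1\in[0,1],\qquad \boldsymbol\eta=U^T\boldsymbol y .$$

**Definition 2.1.** The index of proximity of a vector $\boldsymbol y$ with $B\boldsymbol y\neq\boldsymbol 0$ is

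$$\rho=\rho(\boldsymbol y)=\frac{\|\boldsymbol y\|^2\,\|B\boldsymbol y\|^2}{(\boldsymbol y,B\boldsymbol y)^2}.$$

This is the quantity $c_0c_2/c_1^2$ of [4], where $c_k=(\boldsymbol y,B^k\boldsymbol y)$.

**Proposition 2.2.** *If $\eta_1\neq0$, then*

$$\rho\le1+\frac{N}{\eta_1^2},\qquad\text{where}\quad N=(1-t)^2\eta_2^2+\sum_{j=3}^n\eta_j^2 . \tag{2.2}$$

*Proof.* Project $\boldsymbol y$ on the line spanned by $B\boldsymbol y$, and compare with the choice $c=1/(\lambda_1+\lambda)$:

$$\Big(1-\frac1\rho\Big)\|\boldsymbol y\|^2=\min_{c\in\mathbb R}\|\boldsymbol y-cB\boldsymbol y\|^2\le\sum_{j=1}^n\Big(\frac{\lambda_1-\lambda_j}{\lambda_1+\lambda}\Big)^2\eta_j^2\le N .$$

Since $\|\boldsymbol y\|^2\ge\eta_1^2+N$, we get $1-1/\rho\le N/(\eta_1^2+N)$, which is (2.2). $\square$

The next lemma is the source of the product form of the bound.

**Lemma 2.3.** *Let $[v,w]$ be a rotation invariant random vector in $\mathbb R^2$, let $h>0$ be a random variable independent of it, and let $\kappa\ge0$. Then*

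$$\mathbb P\big(v^2\ge\kappa^2w^2+h^2\big)\ \ge\ \frac2\pi\operatorname{arccot}(\kappa)\cdot\mathbb P\big(|v|\ge h\big). \tag{2.3}$$

*Proof.* Condition on $h$ and on $r=\sqrt{v^2+w^2}$. We may assume $r>h$, as otherwise the right side is zero. Then $[|v|,|w|]=r[\cos\zeta,\sin\zeta]$ with $\zeta$ uniform on $[0,\pi/2]$. Put $\theta=\operatorname{arccot}\kappa$ and $s=\sqrt{1-h^2/r^2}$. Since $v^2-\kappa^2w^2=r^2(1-\sin^2\zeta/\sin^2\theta)$, the event on the left is $\sin\zeta\le s\sin\theta$. Its probability is

$$f(\theta)=\frac2\pi\arcsin(s\sin\theta).$$

The derivative $f'(\theta)=\frac2\pi s\,\big(1+(1-s^2)\tan^2\theta\big)^{-1/2}$ decreases, so $f$ is concave on $[0,\pi/2]$. As $f(0)=0$, it follows that $f(\theta)\ge\frac{2\theta}{\pi}f(\pi/2)$. This is (2.3), because $\theta=\pi/2$ corresponds to $\kappa=0$. $\square$

**Theorem 2.4.** *In the model (1.1), for every fixed $X\neq0$ and every $a>0$,*

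$$\mathbb P(\rho\le1+a)\ \ge\ \frac2\pi\operatorname{arccot}\left[(1-t)\sqrt{\frac{2t}{a}}\,\right]\cdot\left(1-\sqrt{\frac{2d}{\pi aR^2\lambda_1}}\,\Big(\sqrt n+R\sqrt{\lambda_3}\Big)\right). \tag{2.4}$$

*Proof.* The vectors $\boldsymbol z=V^T\boldsymbol\beta$ and $\boldsymbol e=U^T\boldsymbol\epsilon$ have the same joint distribution as $\boldsymbol\beta$ and $\boldsymbol\epsilon$. We have $\eta_j=\sqrt{\lambda_j}\,z_j+e_j$, where $z_j=0$ for $j>d+1$.

We may realize $e_2$ as $\sqrt t\,g+\sqrt{1-t}\,g'$, where $g,g'$ are standard normal and independent of each other, of $\boldsymbol z$, and of the other $e_j$. Define

$$w=\sqrt{\lambda_1}\,z_2+g,\qquad H=\Big(2g'^2+\sum_{j=3}^ne_j^2\Big)^{1/2}+R\sqrt{\lambda_3}.$$

The vector $[\eta_1,w]=\sqrt{\lambda_1}\,[z_1,z_2]+[e_1,g]$ is a sum of independent rotation invariant vectors, so it is rotation invariant. It is also independent of $H$. Since $\eta_2=\sqrt t\,w+\sqrt{1-t}\,g'$, we have $\eta_2^2\le2tw^2+2g'^2$. Together with the triangle inequality, this gives

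$$N\le2t(1-t)^2w^2+2g'^2+\sum_{j=3}^n\big(\sqrt{\lambda_j}\,z_j+e_j\big)^2\le 2t(1-t)^2w^2+H^2 .$$

Put $\kappa=(1-t)\sqrt{2t/a}$. By Proposition 2.2 and Lemma 2.3,

$$\mathbb P(\rho\le1+a)\ge\mathbb P\Big(\eta_1^2\ge\kappa^2w^2+\frac{H^2}{a}\Big)\ge\frac2\pi\operatorname{arccot}(\kappa)\cdot\mathbb P\Big(|\eta_1|\ge\frac H{\sqrt a}\Big). \tag{2.5}$$

It remains to estimate the last factor. The density of $z_1/R$ on $(-1,1)$ is

$$\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\,(1-x^2)^{(d-2)/2}\le\sqrt{\frac d{2\pi}},$$

because $d\ge2$ and, by log-convexity, $\Gamma(\frac{d+1}2)^2\le\Gamma(\frac d2)\Gamma(\frac d2+1)=\frac d2\,\Gamma(\frac d2)^2$. Adding an independent variable cannot increase the supremum of a density. Hence $\eta_1$ has a density bounded by $\sqrt{d/(2\pi R^2\lambda_1)}$. As $H$ is independent of $\eta_1$,

$$\mathbb P\Big(|\eta_1|<\frac H{\sqrt a}\Big)\le\sqrt{\frac{2d}{\pi aR^2\lambda_1}}\ \mathbb EH .$$

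Finally, $2g'^2+\sum_{j=3}^n e_j^2$ has mean $n$, so $\mathbb EH\le\sqrt n+R\sqrt{\lambda_3}$ by Jensen's inequality. Substitution in (2.5) gives (2.4). $\square$

## 3. Linear regression model with intercept.

Let $X=[\boldsymbol1\ \ \boldsymbol x_1\ \cdots\ \boldsymbol x_d]$, where the covariates are centred and have sample variances $\sigma_j^2>0$ and sample correlations $r_{ij}$ close to one. Thus the information matrix is the one used in [4]:

$$X^TX=\begin{bmatrix}n&\boldsymbol0^T\\ \boldsymbol0&(n-1)\,[r_{ij}\sigma_i\sigma_j]_{i,j=1}^d\end{bmatrix},\qquad r_{ii}=1,\quad 1-\delta\le r_{ij}\le1 . \tag{3.6}$$

The matrix $X$ may be fixed, or it may be random and independent of $\boldsymbol\beta$ and $\boldsymbol\epsilon$, provided that (3.6) holds. In the second case we condition on $X$.

**Theorem 3.1.** *Given $n,d\ge2$ and $\sigma_1,\dots,\sigma_d,R,a>0$, there is a $\delta_0>0$ with the following property. If (3.6) holds with $\delta\le\delta_0$, then for every $\lambda\ge0$ we have $\rho\le1+a$ with probability at least*

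$$\frac2\pi\operatorname{arccot}\left[\,\left|1-\frac{n}{(n-1)\sum_{j=1}^d\sigma_j^2}\right|\sqrt{\frac{2n}{a(n-1)\sum_{j=1}^d\sigma_j^2}}\,\right]\cdot\left(1-\sqrt{\frac{4d}{\pi aR^2\sum_{j=1}^d\sigma_j^2}}\right). \tag{3.7}$$

*In particular, $\rho\le1+a+\mathcal O(\delta)$ as $\delta\to0$ with at least this probability.*

The last sentence is [4, Theorem 4.1], with the correction described in Remark 3.2 and without the hypothesis $\sum_j\sigma_j^2\ge\frac n{2(n-1)}$.

*Proof.* We may assume that (3.7) is positive. Put $L=(n-1)\sum_j\sigma_j^2$ and $\tau=n/L$. As $\delta\to0$, the matrix (3.6) tends, uniformly in the choice of the $r_{ij}$, to a matrix of rank two with nonzero eigenvalues $n$ and $L$. Therefore

$$\lambda_1\to\max\{n,L\},\qquad t\to t_0=\min\{\tau,1/\tau\},\qquad\lambda_3\to0 .$$

These limits satisfy

$$(1-t_0)\sqrt{t_0}=\frac{|1-\tau|\sqrt\tau}{\max\{1,\tau^2\}}\le|1-\tau|\sqrt\tau,\qquad\frac{2n}{\max\{n,L\}}\le\frac{2n}{L}\le\frac4{\sum_j\sigma_j^2}. \tag{3.8}$$

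So the right side of (2.4) tends to a limit that is at least (3.7). For $n\ge3$ the last inequality in (3.8) is strict. The limit then exceeds (3.7), and the claim follows. For $n=2$ the centred covariates are proportional, so all $r_{ij}=1$ as soon as $\delta<2$, and the limit is attained. $\square$

The remarks below concern the form of the statement and are not needed for its proof.

**Remark 3.2.** Formula (4.17) of [4] has $1-\tau$ where (3.7) has $|1-\tau|$. The two agree for $\tau\le1$. The difference is a misprint, since the absolute value is present in [4, (4.27)], from which that formula is derived. Without it, the formula can exceed one when $1<\tau\le2$. This happens for large $R$ if arccot takes values in $(0,\pi)$, and for small $R$ if arccot is taken to be odd.

**Remark 3.3.** The covariates are described as Gaussian in [4], but the proof there starts from (3.6). This identity has to be regarded as part of the model, because the bound fails if $\sigma_j^2$ and $1-\delta$ are only the population variances and correlation of independent Gaussian rows.

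To see this, fix $\lambda>0$, take $\sum_j\sigma_j^2=n/(n-1)$, and let $\boldsymbol x_j=\sigma_j(\sqrt{1-\delta}\,\boldsymbol\xi+\sqrt\delta\,\boldsymbol\xi_j)$ with independent standard normal vectors $\boldsymbol\xi,\boldsymbol\xi_1,\dots,\boldsymbol\xi_d$. For every $a$, the value (3.7) tends to one as $R\to\infty$. At $\delta=0$, the matrix $XX^T=\boldsymbol1\boldsymbol1^T+\frac n{n-1}\boldsymbol\xi\boldsymbol\xi^T$ almost surely has two distinct positive eigenvalues, and $X\boldsymbol\beta$ has a nonzero component along both eigenvectors. Thus $\rho(X\boldsymbol\beta)>1$ almost surely, and we can choose $a$, independent of $R$, with $\mathbb P(\rho(X\boldsymbol\beta)>1+a)>1/2$. Now $\rho(\boldsymbol y)=\rho(X\boldsymbol\beta/R+\boldsymbol\epsilon/R)$. Applying Fatou's lemma twice gives $\mathbb P(\rho(\boldsymbol y)>1+a+\mathcal O(\delta))>1/2$ for each large $R$ and all sufficiently small $\delta$, so the bound fails.

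**Remark 3.4.** The threshold $\delta_0$ can be chosen independently of $a$. Put $F(k,q)=\frac2\pi\operatorname{arccot}(k/\sqrt a)\,(1-q/\sqrt a)$. Write the bounds (2.4) and (3.7) as $F(k',q')$ and $F(k,q)$, where $k,q,k',q'$ do not involve $a$, and let $\gamma=\max\{k'-k,0\}$. The proof of Theorem 3.1 shows that $\gamma+q'\le q$ for all small $\delta$. At $x=\cot\theta\ge0$, the derivative of $\log\operatorname{arccot}x$ is $-\sin^2\theta/\theta\ge-1$. Hence, whenever $F(k,q)>0$,

$$F(k',q')\ge\frac2\pi\operatorname{arccot}\Big(\frac k{\sqrt a}\Big)\Big(1-\frac\gamma{\sqrt a}\Big)\Big(1-\frac{q'}{\sqrt a}\Big)\ge F(k,q).$$

**Remark 3.5.** Scaling $\boldsymbol y$ does not change $\rho$. So for errors of variance $\sigma_{\rm err}^2>0$, both theorems hold with $R$ replaced by $R/\sigma_{\rm err}$. This recovers [4, Remark 4.2], again with the absolute value.

## 4. Conclusions.

Under (3.6), the probability bound of [4] follows from a least squares estimate, the concavity of $\theta\mapsto\arcsin(s\sin\theta)$, and a density bound. The argument also clarifies the role of the assumptions.

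- The design enters the estimate (2.4) only through its dimensions and its three largest singular values. The intercept and the high correlations serve only to identify the limits of these values.
- For a given design, (2.4) is an explicit bound with no remainder term. For sufficiently small $\delta$ it yields (3.7) for the event $\rho\le1+a$ itself.
- No lower bound on $\sum_j\sigma_j^2$ is required, because Proposition 2.2 uses the largest eigenvalue, whether it comes from the intercept or from the covariates.
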